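# Discovering Sufficient Action Sets in MDP's via Heavy-Tailed Task Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Randomized task perturbation* (RTP) searches for a domain's useful actions by assigning uniformly random values to states of one task and re-solving it. This paper asks how many such trials guarantee a near-optimal action set for *every* task in the domain, and how the values should be drawn. For $d\ge3$ outcomes, effective horizon $H$, and relative loss $\epsilon$, let $N=H^{(d-2)/4}\epsilon^{-(d-1)/2}$. We prove that $\Theta(N)$ actions are necessary and sufficient in the worst case, and that finding them with perturbations chosen in advance takes $\Theta(N^2)$ trials. Uniform values can require $H^{d/2}$ times as many. However, a one-line change makes RTP optimal up to a logarithmic factor: draw each value as $\sqrt H$ times the cube of a Cauchy variable. Adaptively chosen perturbations reduce the count to $N$, again up to logarithmic factors. The analysis rests on a one-sided suboptimality bound that contains the original bound for action transfer as a special case.

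## Introduction

Reinforcement learning with a large action set becomes easier once the useless actions have been discarded. *Action transfer* (Sherstov & Stone 2005) does this by keeping only the actions that were optimal in an earlier, auxiliary task. Because that task may be misleading, Sherstov and Stone also propose RTP, which pins a random subset of its states to uniformly random values and collects the actions that then become optimal.

RTP leaves two choices to the user: the number of trials and the distribution of the values. The original analysis shows that further trials cannot hurt, but it does not say when there have been enough. Consider a robot that selects its motor commands in one room and must then use them in any building. It needs a guarantee for all tasks at once, whatever their size.

The uniform distribution looks like the safe choice, since it spreads the trials over all values that a task could have. But these values are not equally important. A decision among outcomes of very different value moves the learner across much of the value range, so it cannot recur often. A decision among outcomes of similar value can recur at every step, and a small error in it accumulates. The two regimes meet at differences of order $\sqrt H$.

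We turn this observation into matching upper and lower bounds. This paper contributes: (i) a suboptimality bound that tolerates large overestimates of distant outcomes; (ii) *heavy-tailed RTP*, which is nearly optimal among all schemes that choose their perturbations in advance; and (iii) tight bounds on the number of actions a domain needs, with an adaptive scheme that uses only slightly more trials than that. Table 1 summarizes the results.

| Quantity | Worst case | Theorem |
|---|---|---|
| Trials, uniform RTP | $\Omega(H^{d/2}N^2)$ | 2 |
| Trials, heavy-tailed RTP | $O(N^2\log N)$ | 3 |
| Trials, best scheme fixed in advance | $\Theta(N^2)$ | 3, 4 |
| Trials, best adaptive scheme | $\Omega(N)$ and $O(N\log^2N)$ | 5 |
| Actions that must be kept | $\Theta(N)$ | 5 |

Table 1: The cost of losing at most $\epsilon H$ in every task.

## Preliminaries

We use the related-task formalism of Sherstov and Stone (2005). A *domain* has finite sets of actions $\mathcal A$, classes $\mathcal C$, and outcomes $\{1,\dots,d\}$. In each class, each action has a *profile* $(\mathbf p,r)$, consisting of a distribution over outcomes and a reward. A *task* consists of a finite state set, a class for each state, and a successor $\eta(s,o)$ for each state $s$ and outcome $o$.

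Rewards are normalized to $[0,1]$. With discount factor $\gamma$, the optimal values $V^*$ lie in $[0,H]$, where $H=1/(1-\gamma)$. Throughout, $d\ge3$, $H\ge16$, $0<\epsilon\le1$, and

$$m=d-1,\qquad \sigma=\sqrt H,\qquad N=H^{(d-2)/4}\epsilon^{-(d-1)/2}.$$

Constants in asymptotic notation depend only on $d$ and $|\mathcal C|$. All lower bounds use three classes and assume that $\epsilon$ is below a constant depending only on $d$.

An action is *greedy* for $\mathbf u\in\mathbb R^d$ in a class if its profile maximizes $r+\gamma\,\mathbf p\cdot\mathbf u$. The optimal actions at $s$ are those greedy for its *outcome value vector* (OVV) $\mathbf v$, where $v_o=V^*(\eta(s,o))$. We call $\mathbf w=\gamma\mathbf v-V^*(s)\mathbf 1$ the *centered OVV* of $s$. Its entries, and their differences, are at most $H$ in absolute value.

## A Formalism for Action Discovery

The objective is a single action set that serves the whole domain.

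**Definition 1** *A nonempty set $\mathcal B\subseteq\mathcal A$ is* $\epsilon$-sufficient *if, at every state of every task, restricting the learner to $\mathcal B$ lowers the optimal value by at most $\epsilon H$.*

**Trials** A *trial* assigns real values to a set $\mathcal F$ of states of the auxiliary task and solves the Bellman optimality equations at the other states. At each state, it returns one action greedy for the resulting successor values. In RTP, each state joins $\mathcal F$ independently with probability $\phi$, and the assigned values are independent and uniform on $[0,H]$. The original algorithm discards the actions at states of $\mathcal F$. We keep them, since they can be computed from the same experience.

**Schemes** A scheme runs trials and transfers the actions returned. It is *blind* if its choices of sets and values, which may be random and correlated, do not depend on the profiles. They may depend on $d,H,\epsilon$ and the auxiliary task. An *adaptive* scheme is told the profile of each returned action, in the class where it was returned, before choosing its next trial.

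**Open Tasks** If two outcomes always lead to the same state, no trial can tell them apart. Some condition on the auxiliary task is therefore needed.

**Definition 2** *A state is* open *if its $d$ successors are distinct; it may be one of them. A task is* open *if every class has an open state.*

In the grid world of Sherstov and Stone, for example, any empty cell with four non-wall neighbors is open.

## One-Sided Covering: A Suboptimality Bound

This section identifies the perturbations that can stand in for a given state.

**Definition 3** *Let $\alpha,\beta\ge0$. A vector $\mathbf u$* covers *a centered OVV $\mathbf w$ with tolerance $(\alpha,\beta)$ if there are $\lambda>0$ and $t\in\mathbb R$ such that, for every outcome $o$,*

$$0\;\le\;\lambda\gamma u_o-t-w_o\;\le\;\alpha-|\lambda-1|+\beta\,w_o^2/H .$$

Intuitively, shifts are free and rescaling is charged only for its relative size. An outcome may also be *overestimated* by an amount that grows quadratically with its distance from the current value. This notion yields the following bound (all proofs are in the Appendix):

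**Theorem 1** *Suppose that for every state $s$ of a task, $\mathcal B$ contains an action that is greedy, in the class of $s$, for a vector covering the centered OVV of $s$ with tolerance $(\alpha,\beta)$. Then restricting the learner to $\mathcal B$ lowers each optimal value by at most $(\alpha+\beta)H$.*

If $\|\mathbf u-\mathbf v\|_2\le\Delta$, then $\mathbf u$ covers $\mathbf w$ with tolerance $(\sqrt2\gamma\Delta,0)$. This case is exactly the bound $\sqrt2\gamma\Delta/(1-\gamma)$ of Sherstov and Stone.

The quadratic allowance cannot be made two-sided. Consider a state whose successors are an absorbing state of value $H$, an absorbing state of value $0$, and itself. One action pays $1/2$ and tosses a fair coin between the first two. Another pays $0$ and stays. Here $\mathbf w=(H/2-1,\,-H/2,\,-1/2)$. Lowering $w_1$ by $2$, an $O(1/H)$ fraction of $w_1^2/H$, makes staying greedy. Keeping only that action loses $H/2$.

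## Heavy-Tailed Task Perturbation

Theorem 1 calls for fine resolution at differences up to $\sqrt H$ and progressively coarser resolution beyond. This section shows the cost of ignoring that prescription and then gives a distribution that follows it.

**Wasteful Perturbation** Uniform values rarely fall close together, so they rarely expose an action that matters only when all outcomes have similar values.

**Theorem 2** *There are a domain and an open auxiliary task on which uniform RTP, for every $\phi$, needs $\Omega((H/\epsilon)^{d-1})=\Omega(H^{d/2}N^2)$ trials to return an $\epsilon$-sufficient set with probability $1/2$.*

**Heavy-Tailed RTP** Figure 1 gives the remedy. The new distribution has a sharp peak, which produces near-ties at every scale below $\sqrt H$. It also has heavy tails, which supply the occasional distant outcome.

```
B ← ∅
repeat T times
    put each state in F independently with probability φ
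    foreach s ∈ F
        draw a standard Cauchy variable Z
        fix the value of s at √H · Z³
    solve for the values of the other states
    add to B a greedy action at every state
return B
```

Figure 1: Heavy-tailed RTP in pseudocode.

**Theorem 3** *Let $0<\phi\le1$ and $0<\zeta<1$. In every domain and on every open auxiliary task, heavy-tailed RTP returns an $\epsilon$-sufficient set with probability at least $1-\zeta$ after $O(\phi^{-d}N^2\log(N/\zeta))$ trials. There is also a deterministic blind scheme that always does so in $O(N^2)$ trials.*

**Notes on Heavy-Tailed RTP** The bound is independent of the number of actions and of the sizes of the tasks. The distribution depends only on $\gamma$, so running a trial requires no knowledge of outcomes or classes. Its values may leave $[0,H]$, which is harmless because they are internal to the learner. If the open states are not their own successors, the actions at $\mathcal F$ may be discarded as in the original algorithm. The same proof then applies with $\phi^d(1-\phi)$ in place of $\phi^d$.

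## Optimality Results

This section shows that the trial count of Theorem 3 can be substantially lowered only by adaptivity.

**Blind Schemes** No choice of distribution, even with correlations across states and trials, improves on $N^2$.

**Theorem 4** *There is an open auxiliary task on which every blind scheme needs $\Omega(N^2)$ trials, in some domain, to return an $\epsilon$-sufficient set with probability $1/2$.*

**Adaptive Schemes** The number of actions that these trials must find is only the square root of that count.

**Theorem 5** *Every domain has an $\epsilon$-sufficient set of $O(N)$ actions. On any open auxiliary task, an adaptive scheme finds an $\epsilon$-sufficient set in $O(N\log^2N)$ trials. Conversely, there is a domain in which every $\epsilon$-sufficient set has $\Omega(N)$ actions, and an open auxiliary task on which finding one takes $\Omega(N)$ trials.*

With three outcomes and fixed $\epsilon$, for example, uniform RTP can need order $H^2$ trials. Up to logarithms, heavy-tailed RTP needs $H^{1/2}$ and the adaptive scheme needs $H^{1/4}$.

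These are worst-case statements. A particular domain or auxiliary task may be much easier, so the lower bounds do not conflict with RTP's reported empirical success. We count exactly solved trials and do not address the experience needed to solve them.

## Related Work

The closest work is that of Sherstov and Stone (2005), who introduced the formalism, RTP, and the Euclidean case of Theorem 1, but gave no bound on the number of trials. Zhou and Mannor (2025) collect the optimal actions of sampled environments and bound the expected loss under the sampling distribution. Sun *et al.* (2026) bound the loss from action quantization by a distance between sets of transition distributions. Our guarantee covers every task of a domain, and the sampling distribution is the object being optimized.

Selecting actions amounts to approximating the convex hull of the profiles. The exponent $(d-1)/2$ of $1/\epsilon$ is classical in that setting (Dudley 1974; Bronshteyn & Ivanov 1976). So are its doubling when directions are taken from a fixed grid (see Agarwal, Har-Peled, & Varadarajan 2005) and the benefit of adaptive probing (Rote 1992). Applied directly, the classical constructions give $O((H/\epsilon)^{(d-1)/2})$ actions and $O((H/\epsilon)^{d-1})$ blind trials. Our bounds are smaller by factors of $H^{d/4}$ and $H^{d/2}$.

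Sharper approximations exist for thin bodies (Arya & Mount 2023). However, demanding a one-step error of $\epsilon$ for all vectors in $[0,H]^d$ can require order $H^{(d-2)/2}$ actions, as the last construction in the Appendix shows with $R=H/2$. That exponent is twice ours.

Several proof ideas are borrowed. Lemma 1 is a form of the total-variance argument from sample complexity (Lattimore & Hutter 2012; Azar, Munos, & Kappen 2013). Lemma 5 adapts the device, due to Dudley and to Bronshteyn and Ivanov, of discretizing the sum of a point and its normal. Lemma 6 is the classical center-of-gravity method.

## Conclusion

This paper determines how much perturbation of one task is needed to prepare a learner for all the others. A domain can need $\Theta(N)$ actions. Finding them takes about $N$ adaptive trials or $\Theta(N^2)$ blind ones, and RTP comes within a logarithm of the blind optimum once its uniform values are replaced by scaled cubes of Cauchy variables. It remains to be seen whether the logarithmic factors can be removed and how the new distribution performs in practice.

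## References

Agarwal, P. K.; Har-Peled, S.; and Varadarajan, K. R. 2005. Geometric approximation via coresets. In *Combinatorial and Computational Geometry*, 1–30. Cambridge University Press.

Arya, S., and Mount, D. M. 2023. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91:325–349.

Bronshteyn, E. M., and Ivanov, L. D. 1976. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16:852–853.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10:227–236.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10:1257–1261.

Lattimore, T., and Hutter, M. 2012. PAC bounds for discounted MDPs. arXiv:1202.3890.

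Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48:337–361.

Sherstov, A. A., and Stone, P. 2005. Improving action selection in MDP's via knowledge transfer. In *Proc. 20th National Conference on Artificial Intelligence (AAAI-05)*.

Sun, M. M.; Kwon, J.; Riviere, B.; and Murphey, T. 2026. Value-preserving action quantization. arXiv:2610.17252.

Zhou, Q., and Mannor, S. 2025. Representative action selection for large action space: From bandits to MDPs. arXiv:2511.22104.

## Proof of Theorem 1

At a state with centered OVV $\mathbf w$, define the *gap* and *second moment* of a profile $(\mathbf p,r)$ by

$$\ell=-(r+\mathbf p\cdot\mathbf w),\qquad M=\sum_o p_ow_o^2 .$$

Every action has a nonnegative gap, and optimal actions have gap zero. By telescoping, any policy $\pi$ satisfies

$$V^*(s_0)-V^\pi(s_0)=\mathbb E\sum_t\gamma^t\ell_t. \tag{1}$$

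**Lemma 1** *If $\alpha,\beta\ge0$ and a policy has $\ell\le\alpha+\beta M/H$ at every state, then it loses at most $(\alpha+\beta)H$.*

**Proof:** Let $V$ and $V'$ be the optimal values of the current and next states. Since $V-\gamma\,\mathbb EV'=r+\ell\ge0$,

$$M=\gamma^2\,\mathbb EV'^2-V^2+2V(r+\ell)\le\gamma\,\mathbb EV'^2-V^2+2H(r+\ell).$$

By (1), the expected discounted sum of $r+\ell$ is $V^*(s_0)$. Therefore $\mathbb E\sum_t\gamma^tM_t\le2HV^*(s_0)-V^*(s_0)^2\le H^2$. Substituting the hypothesis into (1) finishes the proof. □

Fix a state and a covering vector $\mathbf u$, and put $\mathbf e=\lambda\gamma\mathbf u-t\mathbf 1-\mathbf w$. Let $(\mathbf p,r)$ be greedy for $\mathbf u$, and let $(\mathbf p^*,r^*)$ be optimal at the state. Then

$$\lambda r+\mathbf p\cdot(\mathbf w+\mathbf e)\ge\lambda r^*+\mathbf p^*\cdot(\mathbf w+\mathbf e).$$

Since $r^*+\mathbf p^*\cdot\mathbf w=0$ and $\mathbf e\ge0$, we obtain

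$$\ell\le(\lambda-1)(r-r^*)+\mathbf p\cdot\mathbf e\le\alpha+\beta M/H.$$

Lemma 1 now applies. □

## Proof of Theorems 2 and 4

Given a list of profiles, its *padded domain* has one action per profile and three classes. In class MAIN, the actions have the listed profiles. In classes LOW and HIGH, all actions share one outcome distribution. There the first action pays $1/H$ and $1$, respectively, and the others pay $0$. The *score* of a listed profile at $\mathbf z\in\mathbb R^d$ is $r+\mathbf p\cdot\mathbf z$.

**Lemma 2** *Let $\mathbf z\in[0,\sigma/2]^d$ and $0<\delta\le1$. If every action of $\mathcal B$ scores at least $\delta$ below the best score at $\mathbf z$, then $\mathcal B$ is not $(\delta/35)$-sufficient in the padded domain.*

**Proof:** Subtract the best score from every entry of $\mathbf z$ to obtain $\mathbf w\in[-\sigma/2-1,\sigma/2]^d$. We first build an infinite task with states $x\in[1,H]$:

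- if $x<H/4$, the class is LOW and $\eta(x,o)=(x-1/H)/\gamma$;
- if $x>3H/4$, the class is HIGH and $\eta(x,o)=(x-1)/\gamma$;
- otherwise, the class is MAIN and $\eta(x,o)=(x+w_o)/\gamma$.

All successors lie in $[1,H]$ because $H\ge16$. The function $V^*(x)=x$ solves the Bellman equations, so every MAIN state has centered OVV $\mathbf w$.

Start at $x_0=H/2$ and follow any policy that uses only $\mathcal B$. Let $\Lambda$ be its loss and $\tau\le\infty$ the first time it leaves the MAIN states. Before time $\tau$, every gap is at least $\delta$. By (1),

$$\Lambda\ge\delta H(1-\mathbb E\gamma^\tau)\ge\tfrac12\delta H(1-\mathbb E\gamma^{2\tau}). \tag{2}$$

Put $Y_t=x_t-H/2$. For $t<\tau$, we have $|Y_t|\le H/4$ and $\gamma Y_{t+1}=Y_t+w_o+1/2$, where $|w_o+1/2|\le\sigma$. Conditionally on the past,

$$\gamma^2\,\mathbb EY_{t+1}^2\le Y_t^2+2Y_t(\tfrac12-r_t-\ell_t)+H\le Y_t^2+H(\tfrac54+\tfrac12\ell_t)\le Y_t^2+2H\ell_t/\delta .$$

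Multiply by $\gamma^{2t}$ and sum over $t<\tau$. Since $Y_0=0$ and $|Y_\tau|>H/4$ when $\tau$ is finite, this gives $(H^2/16)\,\mathbb E\gamma^{2\tau}\le2H\Lambda/\delta$. Together with (2), it follows that $\Lambda\ge\delta H/34$.

Finally, unroll the task from $x_0$ into a tree of depth $n$ with absorbing leaves. This changes the full and restricted optimal values at the root by at most $\gamma^nH$ each. For large $n$, the finite task loses more than $\delta H/35$. □

**The auxiliary task** Take $d$ absorbing LOW states, called *leaves*, and one further state of each class whose outcome $o$ leads to leaf $o$. This task is open. In any padded domain, an unfixed leaf has value $1$. Hence the vector $\mathbf u$ of leaf values in a blind trial does not depend on the list. A trial returns only the first action and one action greedy for $\mathbf u$ in class MAIN.

**The domains** Let $\delta=35\epsilon$, and assume $4d^2\delta<1$. For $2\le R\le\sigma/2$ and $\theta\in[1,2]\times[0,1]^{m-1}$, define

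$$\mathbf z(\theta)=(R/\theta_1)\,(1,\theta_2,\dots,\theta_m,0).$$

Let $\bar{\mathbf p}$ be the uniform distribution, and let $\mathbf f_i$ be the $i$th unit vector minus the $d$th. List the $2m$ profiles

$$\Big(\bar{\mathbf p}\pm\frac{\theta_1}{dR}\mathbf f_1,\ \frac12\mp\frac1d\Big),\qquad\Big(\bar{\mathbf p}\pm\frac{\mathbf f_i-\theta_i\mathbf f_1}{d},\ \frac12\Big)\quad(2\le i\le m),$$

followed by the *hidden* profile $(\bar{\mathbf p},\frac12+\delta)$. These are valid profiles, since no probability moves by more than $1/d$. At $\mathbf z(\theta)$, each of the first $2m$ scores exactly $\delta$ below the hidden one. By Lemma 2, every $\epsilon$-sufficient set contains the hidden action.

Put $y_i=\gamma(u_i-u_d)$. Comparing the hidden profile with each pair shows that it is greedy for $\mathbf u$ only if

$$|\theta_1y_1/R-1|\le d\delta\quad\text{and}\quad|y_i-\theta_iy_1|\le d\delta\quad(2\le i\le m). \tag{3}$$

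**Theorem 4** Take $R=\sigma/2$ and draw $\theta$ uniformly. Condition (3) forces $y_1\ge R/4$. For fixed $\mathbf u$, it therefore confines $\theta_1$ to an interval of length at most $8d\delta$, and each other $\theta_i$ to one of length at most $8d\delta/R$. Averaged over $\theta$, a blind scheme with $T$ trials succeeds with probability at most $T(8d\delta)^mR^{1-m}$. Success with probability $1/2$ for every $\theta$ thus requires $T=\Omega(N^2)$. □

**Theorem 2** Take $R=\theta_1=2$ and $\theta_i=i/d$ for $i\ge2$. The entries of $\mathbf z=\mathbf z(\theta)$ are then at least $1/d$ apart, and (3) implies

$$|\gamma(u_o-u_j)-(z_o-z_j)|\le4d\delta<1/d\quad\text{for all }o,j.$$

This is impossible if two leaves are unfixed, because their values are equal. Otherwise, condition on $\mathcal F$ and on the value of one leaf, chosen to be the unfixed leaf if there is one. The other $m$ values are independent and uniform on $[0,H]$. The trial succeeds with probability at most $(8d\delta/(\gamma H))^m$, so $\Omega((H/\epsilon)^m)$ trials are needed. □

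## Proof of Theorem 3

Let $\delta=\epsilon/123<1/100$ and $\omega(x)=1+x^2/H$. We use two elementary facts:

$$\omega(x)\le1+2|x|\ \text{ if }|x|\le2H;\qquad\omega(x')\le2\omega(x)\ \text{ if }|x'|\le1.2|x|+0.2. \tag{4}$$

For $\mathbf z\in[-2H,2H]^m$, define

$$G(\mathbf z)=\{\mathbf y\in\mathbb R^m:\text{ for some }\lambda\in[1,1+\delta],\ \ |\lambda y_o-z_o|\le\delta\,\omega(z_o)\text{ for all }o\}.$$

For $\mathbf u\in\mathbb R^d$ and an outcome $j$, write $D_j\mathbf u=(\gamma(u_o-u_j))_{o\ne j}\in\mathbb R^m$.

**Lemma 3** *Let the entries of $\mathbf u$ be independent copies of $\sigma Z^3$, with $Z$ standard Cauchy. There is $q=\Omega(\delta^m\sigma^{2-d})=\Omega(N^{-2})$ such that $\Pr[D_j\mathbf u\in G(\mathbf z)]\ge q$ for all $j$ and $\mathbf z$.*

**Proof:** The density of $\gamma u_o$ at $x$ is $\frac1{3\pi|x|}\cdot\frac{t}{1+t^2}$, where $t=|x/(\gamma\sigma)|^{1/3}$. This is $\Omega(g(|x|))$ for the decreasing function

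$$g(x)=x^{-1}\min(x/\sigma,\ \sigma/x)^{1/3},$$

which satisfies $g(cx)\ge c^{-4/3}g(x)$ for $c\ge1$. Put

$$\mu=\max\{1,\ \max_o|z_o|/\omega(z_o)\}\in[1,\sigma].$$

We first bound the volume of $G(\mathbf z)$. For every $c\in[1-\delta/2,1]$, this set contains the box with center $c\mathbf z$ and half-widths $c\delta\omega(z_o)$. If $\mu>1$, values of $c$ spaced $2\delta/\mu$ apart give boxes with disjoint interiors, as seen in the coordinate attaining $\mu$. There are at least $\mu/4$ such values. If $\mu=1$, we use a single box. In both cases,

$$\operatorname{vol}G(\mathbf z)\ge\tfrac14\,\mu\,\delta^m\prod_o\omega(z_o). \tag{5}$$

Next, every coordinate satisfies

$$\omega(z_o)\,g(\max\{\mu,|z_o|\})\ge g(\mu)/3. \tag{6}$$

Indeed, if $|z_o|\le\sigma$, then $\omega(z_o)\le2$, so $|z_o|\le2\mu$ and (6) follows. If $|z_o|>\sigma$, then $\mu\ge\sigma^2/(2|z_o|)$. The left side of (6) is then at least $\sigma^{-1}(|z_o|/\sigma)^{2/3}\ge2^{-2/3}g(\mu)$.

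The event $|\gamma u_j|\le\mu$ has probability $\Omega(\mu g(\mu))$. Given such a $u_j$, every $\mathbf u$ with $D_j\mathbf u\in G(\mathbf z)$ has $|\gamma u_o|\le3\max\{\mu,|z_o|\}$ for $o\ne j$, by (4). Multiplying the resulting density bounds by (5) and applying (6), we obtain

$$\Pr[D_j\mathbf u\in G(\mathbf z)]=\Omega(\delta^m\mu^2g(\mu)^d)=\Omega(\delta^m\mu^{2-2d/3}\sigma^{-d/3}).$$

Since $d\ge3$, the last expression is minimized at $\mu=\sigma$. □

**Lemma 4** *Suppose $G(\mathbf z)$ and $G(\mathbf z')$ intersect, and let $\mathbf y\in G(\mathbf z')$. Then there is $\lambda$ with $|\lambda-1|\le3\delta$ and $|\lambda y_o-z_o|\le6\delta\omega(z_o)$ for all $o$.*

**Proof:** For a common point $\mathbf y^0$, write

$$\lambda_1\mathbf y^0=\mathbf z+\mathbf e,\qquad\lambda_2\mathbf y^0=\mathbf z'+\mathbf e',\qquad\lambda_3\mathbf y=\mathbf z'+\mathbf e'',$$

with factors and errors as in the definition of $G$. By (4), $|y^0_o|\le1.02|z_o|+0.01$ and $0.98|z'_o|\le1.01|y_o^0|+0.01$. Hence $\omega(z'_o)\le2\omega(z_o)$, again by (4). For $\lambda=\lambda_1\lambda_3/\lambda_2$, we have $\lambda\mathbf y-\mathbf z=\mathbf e+(\lambda_1/\lambda_2)(\mathbf e''-\mathbf e')$, and both bounds follow. □

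Choose a maximal set $\mathcal Z\subseteq[-2H,2H]^m$ whose sets $G(\mathbf z')$ are pairwise disjoint. By Lemma 3, $|\mathcal Z|\le1/q$. Fix one open state in each class. Call a run *complete* if, for every class, every $j$, and every $\mathbf z'\in\mathcal Z$, some trial gives that class's open state successor values $\mathbf u$ with $D_j\mathbf u\in G(\mathbf z')$.

We claim that a complete run returns an $\epsilon$-sufficient set. Take any state of any task, with centered OVV $\mathbf w$, and let $j$ minimize $|w_j|$. For $o\ne j$, put

$$x_o=w_o-w_j,\qquad z_o=x_o+12\delta\,\omega(x_o).$$

Then $|x_o|\le\min\{H,2|w_o|\}$ and $|z_o|\le1.12|x_o|+0.12\le2H$, so $\omega(z_o)\le2\omega(x_o)$. By maximality, $G(\mathbf z)$ meets $G(\mathbf z')$ for some $\mathbf z'\in\mathcal Z$. Completeness and Lemma 4 provide a vector $\mathbf u$, tried in the right class, and a factor $\lambda$ with $|\lambda-1|\le3\delta$ such that

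$$0\le\lambda\gamma(u_o-u_j)-(w_o-w_j)\le24\delta\,\omega(x_o)\le24\delta+96\delta\,w_o^2/H .$$

The outer inequalities also hold for $o=j$. Thus $\mathbf u$ covers $\mathbf w$ with tolerance $(27\delta,96\delta)$, and Theorem 1 proves the claim.

A deterministic scheme achieves completeness with one trial per class, $j$, and $\mathbf z'$, by fixing successor values with $D_j\mathbf u=\mathbf z'$. This takes at most $d|\mathcal C|/q=O(N^2)$ trials.

A trial of heavy-tailed RTP fixes all $d$ successors of a given open state with probability $\phi^d$. By Lemma 3 and a union bound, $T$ trials fail to be complete with probability at most $(d|\mathcal C|/q)\exp(-T\phi^dq)$. This is at most $\zeta$ for the stated $T$. □

## Proof of Theorem 5

Write a profile as $\mathbf b=(b_0,b_1,\dots,b_d)$, with the reward first. Let $\Pi$ be the set of all possible profiles; its diameter is less than $2$. At a fixed state, the gap $\ell(\mathbf b)$ and second moment $M(\mathbf b)$ are affine in $\mathbf b$. A *cell* is a polytope $P\subseteq\Pi$ together with a continuous concave function $\Psi$ on $P$. Put $K=16d(d+1)$.

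**Lemma 5** *For $0<\delta\le1$, there is a family of $O(H^{(m-1)/4}\delta^{-m/2})$ cells, depending only on $d,H,\delta$ and satisfying $|\Psi|=O(H)$, with the following property. For any state of any task, with optimal profile $\mathbf a$, some cell has $\mathbf a\in P$ and*

$$\mathbf b\in P,\ \ \Psi(\mathbf b)\ge\Psi(\mathbf a)-\delta\quad\Longrightarrow\quad\ell(\mathbf b)\le K\delta\,(1+M(\mathbf b)/H). \tag{7}$$

**Proof:** We construct a cell for a given state and then count the cells that can arise.

*Construction.* Choose an outcome $j$ with $a_j\ge1/d$. Let $I$ be the set of the other outcomes, and let $J=I\cup\{0\}$. Put $x_0=1$ and $x_o=w_o-w_j$ for $o\in I$, so that

$$-\ell(\mathbf b)=\sum_{o\in J}(b_o-a_o)x_o .$$

Let $R_o$ be the least of $1,2,4,\dots$ that is at least $|x_o|$. Let $L$ be the least such number that is at least $1+\sum_{o\in I}a_oR_o^2/H$. Then $R_o\le2H$ and $L=O(H)$. Define

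$$P=\Big\{\mathbf b\in\Pi:\ b_j\ge1/d,\ \ L/2\le1+\sum_{o\in I}b_oR_o^2/H\le L\Big\}.$$

This polytope contains $\mathbf a$. With $\mu_o=\min\{R_o,LH/R_o\}$, every $\mathbf b\in P$ has $b_oR_o\le\mu_o$ for $o\in J$.

Let $i\in J$ maximize $\mu_i$, preferring $i=0$ in a tie. Since $\mu_0=1$, either $i=0$ or $R_i>1$. In both cases, $\rho=R_i/|x_i|$ lies in $[1,2)$. For the $m$ indices $o\in J\setminus\{i\}$, put

$$A_o(\mathbf b)=b_oR_o/\sqrt{\mu_o},\qquad y_o=\rho\,x_o\sqrt{\mu_o}/R_o .$$

On $P$, we have $|A_o|\le\sqrt{\mu_o}$; also $|y_o|\le2\sqrt{\mu_o}$. Let $\mathbf k$ be a point of $\sqrt{\delta L}\,\mathbb Z^m$ nearest to $A(\mathbf a)+\mathbf y$, and define

$$\Psi(\mathbf b)=\operatorname{sign}(x_i)R_ib_i-\tfrac12\|A(\mathbf b)-\mathbf k\|_2^2 .$$

This function is concave, and $|\Psi|=O(H)$ on $P$.

*Proof of (7).* With $\mathbf e=A(\mathbf b)-A(\mathbf a)$, expanding the square gives

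$$\begin{aligned}-\rho\,\ell(\mathbf b)&=\Psi(\mathbf b)-\Psi(\mathbf a)+\mathbf e\cdot(A(\mathbf a)+\mathbf y-\mathbf k)+\tfrac12\|\mathbf e\|_2^2\\&\ge-\delta-\tfrac12\|A(\mathbf a)+\mathbf y-\mathbf k\|_2^2\ \ge\ -\delta-m\delta L/8 .\end{aligned}$$

Hence $\ell(\mathbf b)\le d\delta L$. Moreover, $R_o^2\le1+8w_o^2+8w_j^2$ for $o\in I$, and $w_j^2\le dM(\mathbf b)$ because $b_j\ge1/d$. The definition of $P$ then gives $L\le16(d+1)(1+M(\mathbf b)/H)$, proving (7).

*Counting.* The cell is determined by $j$, $L$, the $R_o$, the sign of $x_i$, and a lattice point with $|k_o|\le3\sqrt{\mu_o}+\sqrt{\delta L}$. The family consists of all such choices. Put $F_o=1+\sqrt{\mu_o/(\delta L)}$. Up to a constant factor, the number of choices of $\mathbf k$ is at most

$$\prod_{o\in J\setminus\{i\}}F_o\ \le\ F_0\prod_{o\in I}F_o^{1-1/m},$$

because the omitted factor $F_i$ is at least the geometric mean of the $F_o$ over $I$. Here $F_0\le2\delta^{-1/2}$.

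As $R_o$ ranges over its $O(\log H)$ values, $\mu_o$ decays geometrically on both sides of a peak of at most $\sqrt{LH}$. Since $m\ge2$,

$$\sum_{R_o}F_o^{1-1/m}=O\Big(\log H+\big(\sqrt{H/L}\,/\delta\big)^{(m-1)/(2m)}\Big).$$

Taking the $m$th power and summing over $L$ bounds the number of cells by

$$O\Big(\delta^{-1/2}\big(\log^{m+1}H+(\sigma/\delta)^{(m-1)/2}\big)\Big)=O(H^{(m-1)/4}\delta^{-m/2}).\qquad\square$$

**A small sufficient set** Take $\delta=\epsilon/(2K)$. For each class and cell, keep an action that maximizes $\Psi$ among those with profile in $P$, if there are any. Lemmas 5 and 1 show that these $O(N)$ actions are $\epsilon$-sufficient.

**The adaptive scheme** Treat each class separately. For any $\mathbf y\in\mathbb R^{d+1}$ with $y_0>0$, fixing the successors of an open state at $u_o=y_o/(\gamma y_0)$ returns an action whose profile maximizes $\mathbf y\cdot\mathbf b$. Run one arbitrary trial, and let $E$ denote the convex hull of the profiles returned so far in this class.

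Put $\nu=\delta/H$, and let $\mathbf e_0$ be the unit vector of the reward coordinate. A compact convex set $Q\subseteq\Pi$ is *reached* if $E$ is within distance $\nu$ of $Q+\mathbb R_{\ge0}\mathbf e_0$.

**Lemma 6** *For each such $Q$, there is a test using $O(\log(1/\nu))$ adaptive trials after which either $Q$ is reached or $Q$ is known to contain no action's profile.*

**Proof:** Assume $Q$ is nonempty, and consider the open convex set

$$Y=\{\mathbf y:\ \|\mathbf y\|_2<1,\ y_0>0,\ \mathbf y\cdot(\mathbf b-\mathbf b')>0\text{ for all }\mathbf b\in Q,\ \mathbf b'\in E\}.$$

While $Q$ is not reached, separation gives a unit vector $\mathbf y$ with $y_0\ge0$ and $\mathbf y\cdot(\mathbf b-\mathbf b')>\nu$ for all such pairs. Hence $Y$ contains the ball of radius $\nu/16$ about $\mathbf y/2+(\nu/8)\mathbf e_0$.

The test repeatedly runs a trial at the centroid of $Y$. If $Q$ contains an action's profile, the returned profile is at least as good in that direction, so the centroid leaves $Y$. The new $Y$, being convex, then lies on one side of a hyperplane through the old centroid. Each side of such a hyperplane holds at most a $1-1/e$ fraction of a convex body's volume (Grünbaum 1960). Thus, if $Q$ contains an action's profile, it is reached within $n$ trials whenever $(1-1/e)^n<(\nu/16)^{d+1}$. □

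For each cell, consider the nested convex sets $Q_n=\{\mathbf b\in P:\Psi(\mathbf b)\ge n\delta\}$. They shrink from $P$ to the empty set over $O(H/\delta)$ integers $n$. Test $P$ first, and skip the cell if it is not reached. Otherwise, binary search finds an $n$ such that $Q_n$ is reached and $Q_{n+1}$ contains no action's profile. This takes $O(\log^2(H/\delta))$ trials per cell.

Now take any state of this class in any task, with optimal profile $\mathbf a$ and the cell from Lemma 5. That cell was not skipped, and $\Psi(\mathbf a)<(n+1)\delta$. By (7), the affine function

$$\mathbf b\mapsto K\delta\,(1+M(\mathbf b)/H)-\ell(\mathbf b)$$

is nonnegative on $Q_n$. It increases with $b_0$ and is $O(H)$-Lipschitz. Since $Q_n$ is reached, the function is at least $-O(\delta)$ at some point of $E$, and therefore at some returned profile. Lemma 1 bounds the loss by $O(\delta H)$. Choosing $\delta$ as a small constant multiple of $\epsilon$ yields an $\epsilon$-sufficient set in $O(N\log^2(H/\epsilon))=O(N\log^2N)$ trials.

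**The lower bounds** Return to the notation of the proof of Theorems 2 and 4, with $R=\sigma/2$ and $\delta=35\epsilon$. Place a grid on $[1,2]\times[0,1]^{m-1}$, with spacing $2d\sqrt\delta$ in the first coordinate and $2d\sqrt{\delta/R}$ in the others. It has at least $(2d\sqrt\delta)^{-m}R^{(m-1)/2}=\Omega(N)$ points. For each grid point $\theta$, list the profile

$$r=\frac{\theta_1}{d^2},\qquad\mathbf p=\bar{\mathbf p}+\frac1{d^2}\Big[\sum_{i=2}^m\theta_i\mathbf f_i-\frac12\Big(\frac{\theta_1^2}R+\sum_{i=2}^m\theta_i^2\Big)\mathbf f_1\Big].$$

The bracketed vector sums to zero and has entries of absolute value at most $d$, so $\mathbf p$ is a distribution. Completing the square shows that, at $\mathbf z(\theta)$, profile $\theta$ outscores any other profile $\theta'$ by

$$\frac1{2d^2\theta_1}\Big[(\theta_1-\theta_1')^2+R\sum_{i=2}^m(\theta_i-\theta_i')^2\Big]\ \ge\ \delta .$$

By Lemma 2, an $\epsilon$-sufficient set in the padded domain must contain all $\Omega(N)$ actions. On the auxiliary task constructed earlier, each trial returns at most one action besides the first, so $\Omega(N)$ trials are necessary. □
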